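# Can Implicit Bias Imply Robust Generalization Beyond Clustered Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

Min and Vidal showed that shallow networks with a polynomial ReLU activation (pReLU) become robust without adversarial training when the data form orthonormal clusters. We show that no cluster structure is needed. Suppose that there are $K$ unknown directions such that any two inputs with different labels differ by at least $2r$ along one of them. The distribution is otherwise arbitrary. For fixed $r$ and $\varepsilon$, we prove that standard training of a pReLU network of degree $O(\log K)$, with a logarithmic output nonlinearity, gives a classifier that is robust on test data. It uses $\mathrm{poly}(K)$ samples in any dimension. Outside a set of degrees of bounded logarithmic measure, the robust radius is $(1-\varepsilon)r$, which is nearly optimal. As a consequence, standard training nearly matches the robust radius of every norm-bounded network, of any depth and width. The output nonlinearity matters: without it, the max-margin network of the same degree can have an exponentially small robust radius.

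## 1 Introduction

Defenses against adversarial examples usually put the attacker into the learning procedure, through adversarial training [16] or randomized smoothing [6]. There are reasons to think this is necessary. On clustered data, gradient flow drives shallow ReLU networks to non-robust classifiers even though robust ones exist [7, 24].

Min and Vidal [18] proposed that a change of architecture can remove this bias. They introduced the pReLU activation and conjectured that gradient flow aligns its neurons with the cluster centers. They later proved that gradient flow finds an optimally robust classifier for orthonormal Gaussian mixtures [19].

On a few tight clusters, however, the nearest-neighbor rule is already robust. These results therefore leave open the case that motivates neural networks. There the label depends on some features of a high-dimensional input, the rest of the input is arbitrary, and test points are far from all training points.

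**Paper contributions.** We call a distribution *$(K,r)$-separated* if every oppositely labeled pair differs by $2r$ along one of $K$ fixed directions. We prove the following.

- On every such distribution, standard training of a pReLU network with a logarithmic output nonlinearity generalizes robustly. For fixed $r$ and accuracy, the degree is logarithmic and the sample size polynomial in $K$. For most degrees the robust radius is nearly $r$ (Theorem 1).
- If any norm-bounded network has a robust margin at radius $r$, standard training nearly attains that radius from a dimension-free number of samples (Corollary 1).
- Margin maximization does not have this property. At the same degrees, the max-margin pReLU network can be exponentially fragile on linearly separable, unit-norm data (Theorem 2).

**Relation to existing analyses of implicit bias.** Exponentially tailed losses lead homogeneous networks toward max-margin solutions [3, 15, 25], whereas polynomially tailed losses can select other directions [10]. Our output nonlinearity gives the logistic loss a slowly decaying polynomial tail, and robustness comes from the resulting bias.

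We treat three forms of training, each with a known device: the kernel limit [4, 9], the low-rotation regime [2, 23], and the zero-neuron optimality condition [8]. What is new is the geometric argument that turns each of them into a robustness guarantee. Krotov and Hopfield [12] observed empirically that high powers of the ReLU help against adversarial inputs.

**Paper organization.** Section 2 gives the setting and Section 3 the results. Section 4 explains the mechanism. All proofs are in the appendices.

**Notation.** Norms are Euclidean, $\mathbb B(a)$ is the closed ball of radius $a$ about the origin of $\mathbb R^D$, and $\sigma(t)=\max\{t,0\}$. We write $\mathbb E,\mathbb P$ for expectation and probability under the data distribution $\mathcal D$. We write $\mathbb E_n$ for the average under the empirical distribution $\mathcal D_n$ of $n$ independent samples.

## 2 Problem Setting

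**Data distribution.** Let $0<r\le1$. A distribution $\mathcal D$ on $\mathbb B(1)\times\{\pm1\}$ is *$(K,r)$-separated* if there are unit vectors $\mu_1,\dots,\mu_K$ such that
$$\|x-x'\|_\mu:=\max_{l\le K}|\langle\mu_l,x-x'\rangle|\ge2r$$
whenever $(x,+1)$ and $(x',-1)$ are in its support. The learner does not know the $\mu_l$. Two examples show the range of this condition.

- The label is any Boolean function of $K$ halfspaces, each with margin $r$. This includes polytopes and oblique decision trees.
- Each class lies in a union of $m$ convex subclasses of any shape and dimension, and opposite subclasses are $2r$ apart. Separating hyperplanes give $K=m^2$. After rescaling and truncating Gaussian tails, this includes the mixtures of [18, 19].

**Robustness of a classifier.** The robust test error at radius $\tau$ is
$$\mathrm{Err}(f,\tau)=\mathbb P\big[\exists d:\ \|d\|\le\tau,\ yf(x+d)\le0\big].$$
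Opposite labels may occur at distance exactly $2r$, so no radius above $r$ can be guaranteed.

**Shallow pReLU networks.** We use the network of [18], with a constant coordinate appended to the input:
$$f(x;\theta)=\sum_{j=1}^hv_j\frac{\sigma(\langle w_j,\tilde x\rangle)^p}{\|w_j\|^{p-1}},\qquad\tilde x=(x/R,\,1).$$
A term with $w_j=0$ is zero. We pass the output through $z\mapsto\kappa\operatorname{asinh}z$, which leaves the predicted label unchanged, and apply the logistic loss:
$$\mathcal L(\theta)=\mathbb E_n\,\ell(yf(x;\theta)),\qquad\ell(z)=\log\big(1+e^{-\kappa\operatorname{asinh}z}\big).$$

Given a tolerance $0<\varepsilon\le1/4$, set
$$\xi=10^{-6}\varepsilon^2r^2,\qquad R^2=500/\xi,\qquad\kappa=\xi/20,\qquad\beta_0=(8/\xi)\log(K/\xi).$$
The degree, time horizon and sample size depend on one more parameter $\beta$:
$$\beta\ge\beta_0,\qquad p=\beta R^2,\qquad T=e^{8\beta},\qquad n\ge e^{40\beta}.\tag{1}$$
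We also write $\Gamma=e^{\xi\beta}$. The constants are not optimized.

**Standard training.** Each procedure below yields networks $f_t$ for $0\le t\le T$. None of them uses perturbed inputs.

- **(GF) Gradient flow.** Draw the $w_j(0)$ independently and uniformly from the unit sphere, and set $v_j(0)=0$. Run $\dot\theta=-\nabla\mathcal L/(hc_0)$, where $c_0$ is the mean of $\sigma(u_1)^{2p}$ over unit vectors $u\in\mathbb R^{D+1}$. This factor only sets the unit of time. Our claims hold, almost surely over the initialization, for all sufficiently large $h$.
- **(WN) Gradient flow with weight normalization [22].** Write $w_j=\gamma_j\zeta_j/\|\zeta_j\|$ and run gradient flow on all $(v_j,\gamma_j,\zeta_j)$. Start from $|v_j|=\gamma_j=h^{-1/2}$, with $\zeta_j$ a positive multiple of $(\omega_j/R,1)$ of norm at least $T^2$. For each sign of $v_j$, the points $\omega_j$ must lie in, and form a $\xi/3$-net of, the convex hull of the training inputs. We require $\log h\le\Gamma$.
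- **(WD) Weight decay.** Take a global minimizer of $\mathcal L(\theta)+\|\theta\|^2/(2T)$ with $h>n$, or a local minimizer with some $(v_j,w_j)=0$. Let $f_t$ be this network for all $t$.

In (WN), one may use all averages of $m=\lceil9/\xi^2\rceil$ training inputs, each with both signs. They form a net because an average of $m$ independent points of $\mathbb B(1)$ has mean squared distance at most $1/m$ from its expectation. For $n=\lceil e^{40\beta}\rceil$, the width $h=2n^m$ is polynomial in $n$ and satisfies $\log h\le500\beta/\xi^2\le\Gamma$.

## 3 Main Results on Adversarial Robustness

**Theorem 1 (Robust generalization from standard training).** *Let $\mathcal D$ be $(K,r)$-separated and assume (1). With probability at least $1-e^{-\beta}$ over the sample, each of (GF), (WN) and (WD) satisfies the following.*

- *(Every degree.)*
$$\frac1T\int_0^T\mathrm{Err}(f_t,\,r^2/4)\,dt\le\varepsilon.$$
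- *(Nearly optimal radius for most degrees.) If $\beta\notin\mathcal E$, then*
$$\frac1T\int_0^T\mathrm{Err}\big(f_t,\,(1-\varepsilon)r\big)\,dt\le\varepsilon.$$

*The set $\mathcal E\subset(0,\infty)$ depends only on $\varepsilon$, $r$ and the law of $x$. It satisfies $\int_{\mathcal E}d\beta/\beta\le\xi^{-3}$.*

The time average is the expected error at a uniformly random stopping time. For (WD), it is the error of the minimizer itself.

**Remark 1 (Choosing the degree).** Draw $\log\beta$ uniformly from an interval of length $\xi^{-3}/\varepsilon$ that starts at $\log\beta_0$. Then $\beta\notin\mathcal E$ with probability at least $1-\varepsilon$. Thus radius $(1-\varepsilon)r$ is attained with degree $O_{\varepsilon,r}(\log2K)$. The sample size, and the width and training time of (WN), are $(2K)^{O_{\varepsilon,r}(1)}$.

**Remark 2 (Sample size).** Fix $\varepsilon$, and let $r\le1/2$ and $K\ge r^{-4}$. At $\beta=\beta_0$, the first statement uses $K^{O(1/r^2)}$ samples. This is optimal up to the constant in the exponent, even for clean accuracy. Indeed, let $s=\lfloor1/(4r^2)\rfloor$ and consider the vectors in $\mathbb R^K$ with $s$ entries equal to $s^{-1/2}$ and the rest zero. Every labeling of them is $(K,r)$-separated, so any learner needs $\Omega\big(\binom Ks\big)=K^{\Omega(1/r^2)}$ samples.

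**Comparison with adversarial training.** Adversarial training seeks a network with a margin on all perturbed inputs. If such a network exists and has bounded norm, our hypothesis holds.

**Corollary 1 (Matching every norm-bounded robust network).** *Let $f^*(x)=\psi(Wx)$, where $\psi$ is any Lipschitz function and $\mathrm{Lip}(\psi)\|W\|_F\le B$ with $B\ge1$. Let $0<r_0\le1$, and suppose that $yf^*(x+d)\ge1$ on the support of $\mathcal D$ whenever $\|d\|\le r_0$. Then $\mathcal D$ is $(K,(1-\varepsilon)r_0)$-separated with $K\le(3/\varepsilon)^{\lceil4B^2\rceil}$.*

*Hence Theorem 1 and Remark 1 give robustness at radius $(1-\varepsilon)^2r_0$, with degree and sample size bounded in terms of $B$, $r_0$ and $\varepsilon$ alone.*

**Failure of margin maximization.** Let $\mathcal D_0$ put half its mass on $(e_1,+1)$ and spread the rest uniformly over
$$\Big(\tfrac12e_1+\tfrac{\sqrt3}2e_m,\ -1\Big),\qquad m=2,\dots,D.$$
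All inputs have unit norm, and $\mathcal D_0$ is $(1,1/4)$-separated, so Theorem 1 applies. Memorization fails here. An unseen negative input is closer to $e_1$ than to any other negative input, so the nearest-neighbor rule has error near $1/2$ when $1\ll n\ll D$.

**Theorem 2 (Max-margin pReLU networks can be exponentially fragile).** *Fix $p,R,\beta$ as in Section 2. There is an $n_0$, independent of $D$, with the following property. Suppose that a sample from $\mathcal D_0$ contains $e_1$ and at least $n_0$ distinct negative inputs, and that $h\ge2$. Then every minimizer of $\|\theta\|^2$ subject to $y_if(x_i;\theta)\ge1$ for all $i$ satisfies*
$$\mathrm{Err}(f,\,e^{-\beta/5})\ge1/2.$$

This is the problem selected by the ordinary logistic loss as weight decay vanishes [25].

**Comparison with prior work.** The guarantees of [18, 19] concern Gaussian clusters with orthonormal centers. Li et al. [13] also obtain robustness on orthogonal clusters, by supplying subclass labels. Nearest-neighbor rules and kernel smoothers are robust on separated data in the large-sample limit [1], but $\mathcal D_0$ shows that the nearest-neighbor rule has no dimension-free guarantee in our setting.

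Polytopes with a margin can be learned by dedicated algorithms [11, 21], whose guarantees concern clean error. Lange, Marcussen and Vasilyan [26] learn robustly under Gaussian marginals, even with arbitrary label noise, by imposing explicit robustness constraints. Theorem 1 needs neither a model for the marginal nor a robustness constraint, but it does require separated labels.

## 4 Discussion on the Implicit Bias of Training

For a unit vector $u\in\mathbb R^{D+1}$, let $k_u(x)=\sigma(\langle u,\tilde x\rangle)^p$. Then
$$f=\sum_js_ja_jk_{u_j},$$
with signs $s_j=\operatorname{sign}v_j$, *masses* $a_j=|v_j|\|w_j\|$, and directions $u_j=w_j/\|w_j\|$.

For $\omega\in\mathbb R^D$, let $u(\omega)$ be the unit vector along $(\omega/R,1)$. Put $k_\omega=k_{u(\omega)}$ and
$$q(\omega,x)=\langle\omega,x\rangle-\tfrac12\|\omega\|^2=\tfrac12\|x\|^2-\tfrac12\|x-\omega\|^2.$$
Call $u$ *central* if $u=u(\omega)$ with $\|\omega\|\le3$. Note that $k_{u(0)}\equiv1$.

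**Lemma 1 (Neurons are approximately Gaussian).** *For every unit $u$, we have $k_u(x)\le e^{\beta\|x\|^2/2}$. If $\|\omega\|\le5$ and $\|x\|\le2$, then*
$$\Gamma^{-1}e^{\beta q(\omega,x)}\le k_\omega(x)\le\Gamma e^{\beta q(\omega,x)}.$$
*If $u$ is not central, then $k_u\le e^{-\beta}$ on $\mathbb B(1)$.*

**Neurons separate the classes.** A network is fragile when its output is a small difference of large positive and negative terms. The loss sees only the difference, so it does not obviously prevent such cancellation.

The gradient weights the data by $-\ell'(yf(x))$. For any nonzero finite positive measure $Q$ on the support of $\mathcal D$, define
$$G_s(u)=\int_{y=s}k_u\,dQ,\qquad g=G_+-G_-,\qquad M=\max_u\,(G_++G_-)(u).\tag{2}$$

**Lemma 2 (No cancellation).** *If $G_s(u)\ge M\Gamma^{-7}$, then $u$ is central and*
$$G_{-s}(u)\le Me^{-(2-\varepsilon/4)\beta r^2}.$$
*In particular, $M\le4\max_u|g(u)|$.*

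Informally, a strongly activated neuron cannot gain much by moving along any $\mu_l$. The data that it sees are therefore concentrated in all $K$ features, and so almost all have one label. The union bound is over features, not data points. This is why the degree does not depend on $n$ or $D$.

**The loss keeps every example relevant.** Lemma 2 rules out cancellation only on average under the gradient weights. Under an exponentially tailed loss, a large part of the data can have negligible weight, as in Theorem 2.

Under our loss, an example has weight about $1/|f(x)|$. The weighted average then controls the *relative* contribution of wrong-sign neurons at a typical point. The same weights occur in Lindsay's optimality condition for mixture likelihoods [14]. This gives a robust radius of order $r^2$.

**Most degrees give the optimal radius.** Define
$$U(b)=\sup_\pi\ \mathbb E\Big[\frac1b\log\int e^{bq(\omega,x)}\,d\pi(\omega)\Big],\tag{3}$$
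where $\pi$ ranges over probability measures on $\mathbb R^D$. This measures how much of the input can be explained by prototypes at resolution $b^{-1/2}$.

The function $U$ is monotone and bounded, so it is nearly constant across most scales. At such a scale, the network responds to a typical $x$ essentially through one prototype $\omega^*(x)$, which plays the role of a subclass center. This gives radius $(1-\varepsilon)r$. The pigeonhole argument over scales is in the spirit of the pinning lemma [20].

## 5 Conclusion

The implicit bias of standard training can give nearly optimal robust generalization without cluster structure, in any dimension. A high degree prevents cancellation between neurons, and a logarithmic output extends this protection to almost all examples.

The results have limits. The constants are far from practical, and label noise is not covered. Procedure (GF) is analyzed in the kernel regime, with no explicit width bound. In (WN), training selects neurons but hardly rotates them. The result for (WD) allows arbitrary neuron directions but does not say how to find a minimizer. Gradient flow from vanishing initialization in the original parametrization remains open for this class of distributions.

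## A Auxiliary Lemmas

We use the following consequences of the parameter choices without further comment:
$$\xi\le10^{-7},\quad\Gamma\ge(K/\xi)^8,\quad100\beta\le\Gamma,\quad\Gamma^{100}\le e^{\varepsilon\beta r^2/4},\quad p\le e^{\beta/2}.$$
Put
$$\phi(z)=-\ell'(z)=\frac{\kappa}{\sqrt{1+z^2}\,\big(1+e^{\kappa\operatorname{asinh}z}\big)}.$$
Then $0<\phi\le1$, $|\phi'|\le1$ and $z\phi(z)\le1/2$. For $|z|\le e^{9\beta}$ we have $e^{\kappa\operatorname{asinh}z}\le\Gamma^{1/2}$, and hence
$$\phi(z)\ge\frac1{\Gamma\max\{1,|z|\}}.\tag{4}$$

### A.1 Proof of Lemma 1

First, $k_u(x)\le\|\tilde x\|^p\le e^{\beta\|x\|^2/2}$. Next, for $\|\omega\|\le5$ and $\|x\|\le2$,
$$\log k_\omega(x)=p\log\Big(1+\frac{\langle\omega,x\rangle}{R^2}\Big)-\frac p2\log\Big(1+\frac{\|\omega\|^2}{R^2}\Big).$$
Since $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$, this differs from $\beta q(\omega,x)$ by at most $(100+625/2)\beta/R^2\le\xi\beta$.

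Finally, a non-central $u$ makes an angle $\alpha>\arctan(3/R)$ with the last axis. On $\mathbb B(1)$ we have $\langle u,\tilde x\rangle\le\cos\alpha+R^{-1}\sin\alpha$. This bound decreases in $\alpha$ on $[\arctan(1/R),\pi]$. Thus $k_u(x)\le k_{3e_1}(e_1)\le\Gamma e^{-3\beta/2}\le e^{-\beta}$. ∎

### A.2 Proof of Lemma 2

The total mass of $Q$ is at most $M$, because $k_{u(0)}\equiv1$. A non-central $u$ therefore has $G_s(u)\le e^{-\beta}M<M\Gamma^{-7}$. So $u=u(\omega)$ with $\|\omega\|\le3$.

Let $\mu$ be a unit vector and $0\le t\le2$. If $\langle\mu,x-\omega\rangle\ge t$, then
$$q(\omega+t\mu,x)-q(\omega,x)=t\langle\mu,x-\omega\rangle-t^2/2\ge t^2/2.$$
For such $x$, Lemma 1 gives $k_\omega(x)\le\Gamma^2e^{-\beta t^2/2}k_{\omega+t\mu}(x)$. Integrating and summing over the $2K\le\Gamma$ vectors $\pm\mu_l$, we obtain
$$\int_{\|x-\omega\|_\mu\ge t}k_\omega\,dQ\le M\Gamma^3e^{-\beta t^2/2}.\tag{5}$$

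At $t=5\sqrt\xi$, the right side is less than $M\Gamma^{-7}$. Hence some support point with label $s$ has $\|x-\omega\|_\mu<5\sqrt\xi$. By separation, every support point with label $-s$ has $\|x-\omega\|_\mu\ge2r-5\sqrt\xi$. Applying (5) again,
$$G_{-s}(u)\le M\Gamma^3e^{-2\beta r^2+10\beta r\sqrt\xi}\le Me^{-(2-\varepsilon/4)\beta r^2}.$$

At a maximizer of $G_++G_-$, one sign has $G_s\ge M/2$. The other then has $G_{-s}\le M/4$, so $|g|\ge M/4$ there. ∎

### A.3 From the sample to the distribution

Define the arc-cosine kernel [5]
$$\Theta(x,x')=c_0^{-1}\int k_u(x)k_u(x')\,du,$$
where $du$ is the uniform probability measure on the unit sphere. By rotation invariance, $\Theta(x,x)=\|\tilde x\|^{2p}$.

Let $\mathcal F_1$ be the convex hull of $\{\pm k_u\}$. Let $\mathcal F_2$ be the unit ball of the reproducing kernel Hilbert space of $\Theta$, whose norm we denote by $\|\cdot\|_\Theta$. Both classes are bounded by $e^{\beta/2}$ on $\mathbb B(1)$.

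**Lemma 3.** *With probability at least $1-e^{-\beta}$, for $i=1,2$, all $f\in2T\mathcal F_i$ and all $\psi\in\mathcal F_i$,*
$$\big|(\mathbb E_n-\mathbb E)[\phi(yf(x))\,y\psi(x)]\big|\le\frac1{4T}.$$

*Proof.* The class $\mathcal F_2$ has Rademacher complexity at most $e^{\beta/2}/\sqrt n$. By the scalar contraction principle applied to linear functions, $\mathcal F_1$ has complexity at most $2pe^{\beta/2}/\sqrt n\le2e^\beta/\sqrt n$.

Maurer's inequality [17] implies the following. If a pair of classes is composed with $A$-Lipschitz maps $\mathbb R^2\to\mathbb R$, the resulting complexity is at most $\sqrt2A$ times the sum of their complexities. The map $(a,a')\mapsto\phi(ya)ya'$, with $a'$ clipped at $\pm e^{\beta/2}$, has $\sqrt2A\le e^\beta$. So the class in the lemma has complexity at most $6Te^{2\beta}/\sqrt n$.

This class is symmetric, so the expected maximal deviation is at most $12Te^{2\beta}/\sqrt n$. By Markov's inequality, the total failure probability is at most $96T^2e^{2\beta}/\sqrt n\le e^{-\beta}$. ∎

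From now on we assume this event, and that the sample lies in the support of $\mathcal D$. For a trajectory $(f_t)$, define the accumulated gradient weight of any point by
$$\Lambda_t(x,y)=\int_0^t\phi(yf_{t'}(x))\,dt'.$$
If the trajectory stays in $2T\mathcal F_i$, integrating Lemma 3 gives
$$\big|(\mathbb E_n-\mathbb E)[\Lambda_t\,y\psi(x)]\big|\le1/4\qquad(t\le T,\ \psi\in\mathcal F_i).\tag{6}$$

### A.4 Most examples keep their weight

**Lemma 4.** *Suppose that $|f_t|\le e^{9\beta}$ on $\mathbb B(1)$ for $t\le T$, and that $\mathbb E\Lambda_T\le T/\Gamma^2$. Then*
$$\frac1T\int_0^T\mathbb P\big[\Lambda_t|f_t(x)|<T/\Gamma^3\big]\,dt\le3/\Gamma.$$

*Proof.* Draw $t$ uniformly from $[0,T]$, independently of $(x,y)$. We exclude three events, each of probability at most $1/\Gamma$.

The first is $t<1$. The second is $|f_t(x)|\le1$. By (4), its probability is at most $\Gamma\,\mathbb E\Lambda_T/T$. The third is that $t\ge1$ and $\phi(yf_t(x))/\Lambda_t\ge\Gamma^2/T$. Markov's inequality bounds its probability, because for every $(x,y)$,
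$$\int_1^T\frac{\phi(yf_t(x))}{\Lambda_t}\,dt=\log\frac{\Lambda_T}{\Lambda_1}\le\log(T\Gamma e^{9\beta})\le\Gamma.$$
Outside these events, (4) gives $\Lambda_t\ge T\phi(yf_t(x))/\Gamma^2\ge T/(\Gamma^3|f_t(x)|)$. ∎

## B Proof of Theorem 1

We first give a sufficient condition for robustness and then verify it for each procedure.

### B.1 A certificate of robustness

A *certificate* for $f$ consists of a number $b\in\{\beta/2,\beta\}$, a function $\lambda(x,y)\ge0$, and positive measures $\nu_\pm$ on $\mathbb B(3)$. Writing
$$F_\pm(z)=\int e^{b\langle\omega,z\rangle}\,d\nu_\pm(\omega),\qquad F=F_++F_-,$$
we require the following.

- **(C1)** If $\|z\|\le2$, $s=\pm1$ and $F_s(z)>\Gamma^2F_{-s}(z)+e^{-5b}$, then $sf(z)>0$.
- **(C2)** $F(z)\le e^{b\|z\|^2/2}$ for all $z$, and $\mathbb E[\lambda e^{bq(\omega,x)}]\le\Gamma^6$ for all $\omega\in\mathbb B(1)$.
- **(C3)** $\mathbb E[\lambda F_{-y}(x)]\le e^{-(2-\varepsilon/2)br^2}$.

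Its *defect* is $\delta=\mathbb P[\lambda F(x)<\Gamma^{-6}]$.

Recall $U$ from (3). Projecting $\omega$ onto $\mathbb B(1)$ can only increase $q(\omega,x)$ for $x\in\mathbb B(1)$. By compactness, the supremum is therefore attained by a measure on $\mathbb B(1)$. We have $0\le U\le1/2$, and $U$ is nondecreasing by Jensen's inequality. Put
$$L=20/\xi^2,\qquad\Delta(\beta)=U(L\beta)-U(\beta/2).$$

**Proposition 1.** *If $f$ has a certificate with defect $\delta$, then*
$$\mathrm{Err}(f,r^2/4)\le\delta+\frac2\Gamma,\qquad\mathrm{Err}\big(f,(1-\varepsilon)r\big)\le\delta+\frac3\Gamma+\xi+\frac{\Delta(\beta)}{\xi^2}.$$

*Proof.* **Step 1: wrong-sign terms are small.** Apply Markov's inequality to (C3), and to (C2) with $\omega=0$. Outside probability $\delta+2/\Gamma$,
$$\lambda F(x)\ge\Gamma^{-6},\qquad\lambda\le\Gamma^7,\qquad\lambda F_{-y}(x)\le\Gamma e^{-(2-\varepsilon/2)br^2}.$$
At such a point,
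$$F(x)\ge\Gamma^{-13},\qquad F_{-y}(x)\le e^{-(2-\varepsilon)br^2}F(x)\le F(x)/2.\tag{7}$$
A perturbation $d$ changes each of $F_\pm$ by a factor at most $e^{3b\|d\|}$. In particular, $F_y(x+d)>2e^{-5b}$ for $\|d\|\le1$. By (C1), the attack fails whenever
$$F_{-y}(x+d)/F_y(x+d)\le\Gamma^{-3}.\tag{8}$$
For $\|d\|\le r^2/4$, this ratio is at most $2e^{-(2-\varepsilon)br^2+3br^2/2}\le2e^{-br^2/4}\le\Gamma^{-3}$. This proves the first bound.

**Step 2: a prototype for $x$.** Let $\pi$ be a measure on $\mathbb B(1)$ attaining $U(b)$, and put
$$H(x)=\frac1b\log\int e^{bq(\omega,x)}\,d\pi(\omega)\in[-3/2,\,1/2].$$
The measure $\nu=\nu_++\nu_-$ has mass $F(0)\le1$. Define a measure $\pi'$ of mass at most one by
$$\pi'(A)=\frac13\int\Big[\mathbf 1_A(\omega^*)+\mathbf 1_A\big((1-\xi)\omega^*\big)+\nu\{\omega:\omega^*+\xi\omega\in A\}\Big]d\pi(\omega^*).\tag{9}$$
Let $H'(x)=(Lb)^{-1}\log\int e^{Lbq(\omega,x)}d\pi'(\omega)$.

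Since $\pi'\ge\pi/3$, Jensen's inequality gives $H'\ge H-(\log3)/(Lb)$ everywhere. Also $\mathbb E[H'-H]\le U(Lb)-U(b)\le\Delta(\beta)$. By Markov's inequality,
$$H'(x)<H(x)+\xi^2$$
outside probability $\Delta(\beta)/\xi^2+\xi$. By (C2), $\lambda e^{bH(x)}\le\Gamma^7$ outside probability $1/\Gamma$.

Fix a point with these two properties and those of Step 1, and write $H=H(x)$. Consider the sets
$$S=\{\omega:q(\omega,x)\ge H-\xi^2\},\qquad A=\{\omega:q(\omega,x)\ge H+2\xi^2\}.$$
From $e^{bH}\le e^{b(H-\xi^2)}+\pi(S)e^{b/2}$ and $b\xi^2\ge\xi$, we get
$$\pi(S)\ge(1-e^{-b\xi^2})e^{-2b}\ge e^{-3b}.$$
On the other hand, $\pi'(A)\le e^{-Lb\xi^2}=e^{-20b}$. So there is an $\omega^*\in S\cap\mathbb B(1)$ for which the bracket in (9) is at most $3e^{-17b}<1$. In particular, neither $\omega^*$ nor $(1-\xi)\omega^*$ lies in $A$.

We have
$$q(\omega^*+\xi\omega,x)-q(\omega^*,x)=\xi\langle\omega,x-\omega^*\rangle-\xi^2\|\omega\|^2/2.$$
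If $\|\omega\|\le3$ and $\langle\omega,x-\omega^*\rangle\ge8\xi$, this is at least $3\xi^2$, so $\omega^*+\xi\omega\in A$. It follows that
$$\nu\{\omega:\langle\omega,x-\omega^*\rangle\ge8\xi\}\le3e^{-17b}.\tag{10}$$
Taking $\omega=-\omega^*$ shows also that $\langle\omega^*,x-\omega^*\rangle>-8\xi$. Hence
$$H>q(\omega^*,x)-2\xi^2\ge\|\omega^*\|^2/2-9\xi.$$
Since $\Gamma\le e^{2\xi b}$,
$$F(x)\ge\Gamma^{-13}e^{bH}\ge e^{b(\|\omega^*\|^2/2-35\xi)}.\tag{11}$$

**Step 3: Gaussian growth around the prototype.** Let $\|d\|\le4$. Split the integral defining $F(x+d)$ according to the set in (10), and use (C2):
$$F(x+d)\le e^{8\xi b}F(\omega^*+d)+3e^{-17b}e^{15b}\le e^{b(\|\omega^*+d\|^2/2+9\xi)}.$$
Together with (11), this gives
$$F(x+d)\le F(x)\,e^{b(\langle\omega^*,d\rangle+\|d\|^2/2+44\xi)}.\tag{12}$$

**Step 4: the attack fails.** Let $\bar\omega\in\mathbb B(3)$ be the mean of the probability measure proportional to $e^{b\langle\omega,x\rangle}d\nu_y(\omega)$. By Jensen's inequality and (7), for all $d$,
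$$F_y(x+d)\ge\tfrac12F(x)e^{b\langle\bar\omega,d\rangle}.\tag{13}$$
Comparing (12) and (13) at $d=\bar\omega-\omega^*$ gives $\|\bar\omega-\omega^*\|\le10\sqrt\xi$.

Now let $\|d\|\le(1-\varepsilon)r$. By Cauchy–Schwarz, (7) and (12),
$$F_{-y}(x+d)\le\sqrt{F_{-y}(x)F(x+2d)}\le F(x)\,e^{b(-(1-\varepsilon/2)r^2+\langle\omega^*,d\rangle+\|d\|^2+22\xi)}.$$
Dividing by (13), the ratio in (8) is at most
$$2e^{b(-\varepsilon r^2/2+10r\sqrt\xi+22\xi)}\le2e^{-\varepsilon br^2/4}\le\Gamma^{-3}.$$
Adding the excluded probabilities proves the second bound. ∎

### B.2 Certificates for (GF)

Take $b=\beta/2$.

**The kernel.** Let $x,x'\in\mathbb B(2)$, let $\alpha$ be the angle between $\tilde x$ and $\tilde x'$, and put $c=\cos(\alpha/2)\ge0.99$. Polar coordinates in a plane containing both vectors give $\Theta(x,x')=\|\tilde x\|^p\|\tilde x'\|^pJ(c)/J(1)$, where
$$J(c)=\int_{-\pi/2}^{\pi/2}\sigma(c^2-\sin^2t)^p\,dt=c^{2p+1}\int_{-1}^1\frac{(1-a^2)^p}{\sqrt{1-c^2a^2}}\,da.$$
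The last integral increases with $c$. It lies between $\int_{-1}^1(1-a^2)^p\,da$ and $\int_{-1}^1(1-a^2)^{p-1}\,da$, whose ratio is $2p/(2p+1)$. Hence $c^{2p}/2\le J(c)/J(1)\le c^{2p}$.

Moreover,
$$\|\tilde x\|\|\tilde x'\|c^2=1+\frac{\|x+x'\|^2}{4R^2}-\frac{(\|\tilde x\|-\|\tilde x'\|)^2}4,$$
and the last term is at most $R^{-4}$ in size. Taking logarithms, $\log\Theta$ differs from $b\|x+x'\|^2/2$ by at most $17\beta/R^2+\log2$. Therefore
$$\Gamma^{-1}\le\Theta(x,x')\,e^{-b\|x+x'\|^2/2}\le\Gamma.\tag{14}$$

**The wide limit.** Let $\bar f_t$ solve
$$\partial_t\bar f_t=\mathbb E_n[\phi(y\bar f_t(x))\,y\,\Theta(\cdot,x)],\qquad\bar f_0=0.$$
Since $\phi\le1$, the flow satisfies $|\dot v_j|\le C/h$ and $\|\dot w_j\|\le C|v_j|/h$ as long as $\|w_j\|\in[1/2,2]$. Here $C$ does not depend on $h$. So on $[0,T]$ we have $v_j=O(h^{-1})$ and $w_j-w_j(0)=O(h^{-2})$.

The network $f_t$ solves the same equation as $\bar f_t$, with $\Theta$ replaced by
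$$\frac1{hc_0}\sum_jk_{w_j(0)}(x)k_{w_j(0)}(x')+O(h^{-2}).$$
By the strong law of large numbers and equicontinuity, this converges to $\Theta$ uniformly on $\mathbb B(2)^2$, almost surely. Grönwall's inequality then gives $|f_t-\bar f_t|<1$ on $[0,T]\times\mathbb B(2)$ for all large $h$.

In the rest of this subsection, $\Lambda_t$ is defined from $\bar f$. Then $\bar f_t=\mathbb E_n[\Lambda_ty\,\Theta(\cdot,x)]$. Also $\|\bar f_t\|_\Theta^2\le T$, because its derivative is $2\mathbb E_n[\phi(y\bar f_t)y\bar f_t]\le1$.

**No cancellation.** For measures with bounded support, put
$$\langle Q,Q'\rangle=\iint e^{b\langle x,x'\rangle}\,dQ\,dQ',\qquad\|Q\|^2=\langle Q,Q\rangle.$$
This form is positive semidefinite. We claim that for positive measures on the support of $\mathcal D$,
$$\iint_{y\ne y'}e^{b\langle x,x'\rangle}\,dQ\,dQ'\le2Ke^{-2br^2}\|Q\|\|Q'\|.\tag{15}$$
Indeed, separation gives
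$$\mathbf 1_{y\ne y'}\le\sum_ve^{b\langle v,x-x'\rangle-4br^2},$$
where $v$ runs over the vectors $\pm2r\mu_l$. Let $Q'_v$ be the image of $e^{-b\langle v,x'\rangle}Q'$ under $x'\mapsto x'+v$. The term indexed by $v$ contributes $e^{-4br^2}\langle Q,Q'_v\rangle$. Direct expansion gives $\|Q'_v\|^2=e^{4br^2}\|Q'\|^2$, so Cauchy–Schwarz proves (15).

Fix $t\le T$ and take
$$Q=\Lambda_te^{b\|x\|^2/2}\,\mathcal D,\qquad\hat Q=\Lambda_te^{b\|x\|^2/2}\,\mathcal D_n.$$
By (14) and (15),
$$\big\|\mathbb E[\Lambda_ty\,\Theta(\cdot,x)]\big\|_\Theta^2\ge\big(\Gamma^{-1}-4K\Gamma e^{-2br^2}\big)\|Q\|^2\ge\frac{\|Q\|^2}{2\Gamma}.$$
By (6), the left side is at most $(\sqrt T+1/4)^2\le2T$. The same lower bound holds for $\bar f_t$ with $\hat Q$ in place of $Q$. Hence
$$\|Q\|,\ \|\hat Q\|\le N:=2\sqrt{\Gamma T}.$$

**The certificate.** Let $\nu_s$ be the $x$-marginal of $\hat Q/N$ restricted to label $s$, and let $\lambda=\Lambda_te^{b\|x\|^2/2}/N$.

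A unit point mass at $z$ has norm $e^{b\|z\|^2/2}$. Cauchy–Schwarz therefore gives both parts of (C2), and (15) gives (C3). Under the hypothesis of (C1), estimate (14) gives
$$s\bar f_t(z)\ge Ne^{b\|z\|^2/2}\big(\Gamma^{-1}F_s(z)-\Gamma F_{-s}(z)\big)>N\Gamma^{-1}e^{-5b}\ge1.$$
So $sf_t(z)>0$, and (C1) holds for the finite network.

Finally, (14) gives $\lambda F(x)\ge\Lambda_t|\bar f_t(x)|/(4\Gamma^2T)$. Pairing $Q$ with the point mass at $0$ shows that $\mathbb E\Lambda_T\le N\le T/\Gamma^2$. By Lemma 4, the time-averaged defect is at most $3/\Gamma$.

### B.3 Certificates for (WN) and (WD)

Both cases use $b=\beta$ and the following lemma.

**Lemma 5.** *Let $f=\sum_js_ja_jk_{u_j}$ with $\sum_ja_j\le2T$. Let $\Lambda>0$, and define $g$ by (2) with $Q=\Lambda\mathcal D$. Suppose that $|g|\le5\Gamma^4$ everywhere, and that the neurons with $s_jg(u_j)<1/2$ have total mass at most $21$. Then $\mathbb E\Lambda\le\Gamma^5$, and $f$ has a certificate with defect at most*
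$$\mathbb P\big[\Lambda|f(x)|<T/\Gamma^3\big]+1/\Gamma.$$

*Proof.* Lemma 2 gives $\mathbb E\Lambda\le M\le20\Gamma^4\le\Gamma^5$.

Let $I=\{j:s_jg(u_j)\ge1/2\}$. For $j\in I$ we have $G_{s_j}(u_j)\ge M\Gamma^{-7}$, so Lemma 2 applies and $u_j=u(\omega_j)$ with $\|\omega_j\|\le3$. Take $\lambda=\Lambda$ and
$$F_s(z)=\frac1{2T}\sum_{j\in I,\ s_j=s}a_je^{\beta q(\omega_j,z)}.$$

Condition (C2) follows from $q(\omega,z)\le\|z\|^2/2$, Lemma 1 and $M\le\Gamma^5$. Lemmas 1 and 2 give
$$\mathbb E[\lambda F_{-y}(x)]\le\Gamma Me^{-(2-\varepsilon/4)\beta r^2},$$
which implies (C3). On $\mathbb B(2)$, the neurons outside $I$ contribute at most $21e^{2\beta}$ to $|f|$. Thus
$$sf/(2T)\ge\Gamma^{-1}F_s-\Gamma F_{-s}-11e^{-6\beta},$$
which implies (C1).

On the support, $\Lambda|f|\le2T\Gamma\Lambda F+21e^{\beta/2}\Lambda$. Outside probability $1/\Gamma$ we have $\Lambda\le\Gamma^6$, and then the last term is at most $T/(2\Gamma^3)$. At such points, $\Lambda|f|\ge T/\Gamma^3$ implies $\Lambda F\ge1/(4\Gamma^4)\ge\Gamma^{-6}$. ∎

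Below, put $\chi_t(u)=\mathbb E_n[\phi(yf_t(x))\,yk_u(x)]$. This function is $e^\beta$-Lipschitz on the unit sphere, since $pe^{\beta/2}\le e^\beta$.

**Weight normalization.** The flow satisfies $\dot v_j=\gamma_j\chi_t(u_j)$ and $\dot\gamma_j=v_j\chi_t(u_j)$. It therefore preserves $v_j=s_j\gamma_j$ and $\gamma_j>0$. It also preserves $\|\zeta_j\|$, because $f$ depends only on the direction of $\zeta_j$. Hence
$$\dot a_j=2a_js_j\chi_t(u_j),\qquad\|\dot u_j\|\le a_je^\beta/T^4.$$
The total mass starts at $1$ and has derivative $2\mathbb E_n[\phi(yf_t)yf_t]\le1$. So it stays below $2T$, and each $u_j$ travels at most $2e^\beta/T^2$.

Fix $0<t\le T$. Let $\hat G_s,\hat g,\hat M$ be the quantities (2) for $\Lambda_t\mathcal D_n$, so that $\hat g=\int_0^t\chi_{t'}\,dt'$. Integrating the equation for $\log a_j$ and using the bound on the travel of $u_j$, we get
$$\big|\log(ha_j(t))-2s_j\hat g(u)\big|\le4e^{2\beta}/T\le1/2\qquad\text{for }u\in\{u_j(0),u_j(t)\}.\tag{16}$$
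In particular, $s_j\hat g(u_j(0))\le\frac12\log(2hT)+\frac14\le\Gamma$ for all $j$.

We now bound $\hat M$. By Lemma 2, it is attained at a central $u(\omega)$, where $\hat G_s\ge\hat M/2$ for some sign $s$. Projecting $\omega$ onto the convex hull of the training inputs decreases no $q(\omega,x_i)$. Moving from there to a net point $\omega_j$ with $s_j=s$ decreases each by at most $\xi$. Lemma 1 therefore gives
$$\hat G_s(u_j(0))\ge\hat M/(2\Gamma^3).$$
By Lemma 2, $s\hat g(u_j(0))\ge\hat M/(4\Gamma^3)$. Thus $\hat M\le4\Gamma^4$.

Let $g$ be defined from $\Lambda_t\mathcal D$. By (6), $|g-\hat g|\le1/4$, so $|g|\le5\Gamma^4$. By (16), every neuron with $a_j(t)\ge e^3/h$ has $s_jg(u_j(t))\ge1$. The other neurons have total mass at most $e^3<21$.

Lemma 5 thus applies with $\Lambda=\Lambda_t$. By Lemma 4, the time-averaged defect is at most $4/\Gamma$.

**Weight decay.** Here $\chi_t=\chi$ does not depend on $t$. Rescaling $v_j$ and $w_j$ separately shows that every nonzero neuron of a local minimizer satisfies
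$$|v_j|=\|w_j\|,\qquad s_j\chi(u_j)=1/T.$$
Consequently $\sum_ja_j=T\,\mathbb E_n[\phi(yf)yf]\le T$.

Suppose that some neuron is zero. Replacing it by $(v,w)=(\pm\tau,\tau u)$ changes the objective by $\tau^2(1/T\mp\chi(u))+O(\tau^4)$. So $|\chi(u)|\le1/T$ for every unit $u$.

The same bound holds for a global minimizer with $h>n$. Keep its signs and directions, and minimize $\sum_ja_j$ over $a\ge0$ subject to the $n$ training outputs being unchanged. This linear program has a solution with at most $n$ nonzero entries. That solution gives a global minimizer with a zero neuron and the same $\chi$.

Take $\Lambda=\Lambda_T=T\phi(yf(x))$. By (6), $|g|\le5/4$ everywhere, and $s_jg(u_j)\ge3/4$ for every nonzero neuron. So Lemma 5 applies. Apply Lemma 4 to the constant trajectory and use $\Lambda_T\ge\Lambda_t$. The defect is then at most $4/\Gamma$.

### B.4 Completing the proof

In all three cases, the time-averaged defect is at most $4/\Gamma$. By Proposition 1, the first time average in Theorem 1 is at most $6/\Gamma\le\varepsilon$.

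Define $\mathcal E=\{\beta:\Delta(\beta)>\varepsilon\xi^2/2\}$. For $\beta\notin\mathcal E$, the second time average is at most $7/\Gamma+\xi+\varepsilon/2\le\varepsilon$.

Since $U$ is nondecreasing with values in $[0,1/2]$, telescoping gives $\int_0^\infty\Delta(\beta)\,d\beta/\beta\le\frac12\log(2L)$. By Markov's inequality,
$$\int_{\mathcal E}\frac{d\beta}\beta\le\frac{\log(40/\xi^2)}{\varepsilon\xi^2}\le\xi^{-3},$$
where the last step uses $\varepsilon\ge1000\sqrt\xi$. ∎

## C Proofs of Corollary 1 and Theorem 2

### C.1 Proof of Corollary 1

Let $m=\lceil4B^2\rceil$, and let $\Pi$ project onto the top $m$ right singular vectors of $W$. If $D\le m$, take $\Pi=I$. Then $\|W(I-\Pi)\|\le\|W\|_F/\sqrt{m+1}$, so on $\mathbb B(2)$,
$$|f^*(z)-f^*(\Pi z)|\le2B/\sqrt{m+1}<1.$$
Hence $yf^*(\Pi x+\Pi d)>0$ on the support whenever $\|d\|\le r_0$.

An oppositely labeled pair must then have $\|\Pi(x-x')\|>2r_0$. Otherwise $f^*$ would take both signs at the midpoint of $\Pi x$ and $\Pi x'$.

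Take the $\mu_l$ to be an $\varepsilon$-net of the unit sphere in the range of $\Pi$, of size at most $(3/\varepsilon)^m$. Then $\|x-x'\|_\mu\ge2(1-\varepsilon)r_0$. ∎

### C.2 Proof of Theorem 2

**Reduction to two points.** A minimizer has $|v_j|=\|w_j\|$ for all $j$, so it minimizes the total mass. On the line $\mathbb Re_1$, a neuron depends only on $(u_1,u_{D+1})$, which lies in the unit disk. Write $k_u(t)$ and $f(t)$ for values at $te_1$.

Consider the following problem over positive measures $\nu_\pm$ on the closed unit disk, with $f_\pm=\int k_u\,d\nu_\pm$ and $f=f_+-f_-$:
$$\text{minimize the total mass subject to}\quad f(1)\ge1,\quad f(1/2)\le-1.\tag{17}$$
By Lemma 1, a feasible solution has negative mass $2\Gamma e^{-\beta/8}$ at $u(e_1/2)$ and positive mass $3\Gamma^3e^{-\beta/4}$ at $u(e_1)$. So the optimal value satisfies $B^*\le3\Gamma e^{-\beta/8}$.

By homogeneity, optimal measures are supported on the unit circle. Two atoms suffice, because a boundary point of the convex hull of a compact planar set is a convex combination of two of its points. Such a two-neuron network is feasible for the training set. The max-margin network therefore has mass at most $B^*$.

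Suppose that there are $n_-$ distinct negative inputs. For a unit vector $u$, the average of $|u_m|$ over their indices is at most $n_-^{-1/2}$. Averaging their constraints gives $f(1/2)\le-1+Cn_-^{-1/2}$, where $C$ depends only on $p$ and $R$.

Let $d=e^{-\beta/5}$. If the theorem were false, there would be max-margin networks with $n_-\to\infty$ and $f(1-d)\ge0$. A weak limit of their measures on the disk would solve (17) and have $f(1-d)\ge0$. It thus suffices to show that every solution of (17) has $f(1-d)<0$.

**Cancellation at $e_1$.** We have $f(1)=1$, since otherwise $\nu_+$ could be scaled down. We also have $f_-(1/2)\ge1$. Neurons with $k_u(1/2)<e^{\beta/8}/(6\Gamma)$ contribute at most $1/2$ to this value.

By Lemma 1, every other neuron is $u(\omega e_1)$ with $(\omega-1/2)^2\le6\xi$. For such a neuron,
$$k_u(1)/k_u(1/2)\ge\Gamma^{-2}e^{\beta\omega/2}\ge2e^{\beta/5}.$$
Hence $f_-(1)\ge1/d$, and
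$$f_+(1)/f_-(1)\le1+d.\tag{18}$$

**The attack.** If $k_u(1)>0$, write $k_u(1-t)=k_u(1)\,\sigma(1-c_ut)^p$. For $u(e_1)$ and $u(e_1/2)$, the slopes are
$$c_+=\frac1{R^2+1},\qquad c_-=\frac1{2R^2+1}.$$

The direction $u(e_1)$ uniquely maximizes $k_u(1)$. A positive neuron with $k_u(1)=0$ can be removed. One with $c_u<c_+$ can be replaced by $u(e_1)$ with less mass, keeping $f(1)$ fixed and not increasing $f(1/2)$. So $c_u\ge c_+$ for $\nu_+$-almost every $u$.

Likewise, $u(e_1/2)$ uniquely maximizes $k_u(1/2)$. A negative neuron with $k_u(1)>0$ and $c_u>c_-$ can be replaced by $u(e_1/2)$ with less mass, keeping $f(1/2)$ fixed and not decreasing $f(1)$. So $c_u\le c_-$ for $\nu_-$-almost every $u$ with $k_u(1)>0$.

Since $c_+-c_-\ge1/(3R^2)$, inequality (18) gives
$$\frac{f_-(1-d)}{f_+(1-d)}\ge\frac1{1+d}\Big(\frac{1-c_-d}{1-c_+d}\Big)^p\ge\frac{1+\beta d/3}{1+d}>1.$$
Thus $f(1-d)<0$. The point $e_1$ has probability $1/2$, which proves the theorem. ∎
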